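# On pool overlap and gating in two-stage recommender systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-stage recommender, several cheap *nominators* each search a pool of items, and an accurate *ranker* chooses among their proposals. Hron et al. (2021) showed that the allocation of items to pools matters, and suggested learning it with a gate which is afterwards either kept or distilled into ordinary pools. We ask how good the best allocation can be, and how much distillation loses. We answer both questions, up to absolute constants, for nominators that share a score and miss a bilinear term of the reward. With $N$ nominators, each item in at most $R$ pools, and a hidden term of rank $m$, the minimax regret per round is $\Theta((NR)^{-1/m})$ if the gate is kept. Ordinary pools match this rate until it reaches $N^{-2/(m+1)}$, and then stop improving. Disjoint, overlapping, and gated pools therefore have three different exponents: $1/m$, $2/(m+1)$, and $2/m$. We determine the rates for every spectrum of the hidden term. With unlimited overlap, distillation costs as much as a second copy of its largest singular value.

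## 1 Introduction

Large recommender systems cannot evaluate their best model on every item. They first run a number of nominators, which use fewer features than the ranker, and pass on a short list of candidates. Each nominator searches its own pool, and one retrieval model is often applied to many different pools [18].

Hron et al. [10] identified the pool allocation as a design choice with statistical consequences. They proved that a bad allocation can cause linear regret, and found empirically that a Mixture-of-Experts (MoE) learns better allocations than random ones. They also described two ways of deploying the result. The gate can be *provisional*, in which case it is distilled into ordinary pools that run on existing infrastructure. Or it can be *permanent*, and reweight the nominators' predictions at serving time. This raises a question that, to our knowledge, has not been studied:

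*How much of the reward that the nominators cannot see can be recovered by allocating items well, and is anything lost by discarding the gate?*

The closest results concern regret-minimizing sets in databases. Suppose that $m$ dimensions of the reward are hidden from the nominators. The grid construction of Nanongkai et al. [13] can be read as $N$ disjoint pools with regret of order $N^{-1/m}$. If one may select an arbitrary set of $N$ items, the optimal order is $N^{-2/m}$ [2, 19], as in classical polytope approximation [4, 7]. That set, however, depends on the scores, which change with every user, whereas pools are fixed in advance. These results do not say where between the two rates fixed pools lie, or how much they must overlap.

Our main contributions are:

1. We construct allocations in which the number of pools and their overlap are interchangeable: the regret depends only on the product $NR$ (Section 3.1). For ordinary pools, the construction uses thin spherical shells and reaches $N^{-2/(m+1)}$.

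2. We prove matching lower bounds for all $N$, all $R$, and every spectrum, with constants independent of the dimension (Section 3.2). They hold for two-tower nominators of logarithmic dimension, and for any number of items returned by each nominator.

3. We show that a good allocation cannot in general be learned from the per-item feedback distributions seen by the nominators, but can be computed from the ranker's item embeddings (Section 4).

## 2 Pools, gates, and nominator regret

Let $\mathcal A$ be a finite set of items, and let $f^\star(x,a)=\mathbb E[r_a\mid x]$ be the mean reward of item $a$ in context $x$. The context has two parts, $x=(u,q)$. The ranker sees both, and the nominators see only $u$.

**Assumption 1.** *For a matrix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ with $\sigma_1\ge\dots\ge\sigma_m>0$, and item embeddings $y_a\in\mathbb R^m$,*

$$
f^\star(x,a)=g(u,a)+q^\top\Sigma y_a,\qquad \|q\|\le1,\quad \|y_a\|\le1,\quad \mathbb E[q\mid u]=0. \tag{1}
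$$

Norms are Euclidean, and the function $g$ is arbitrary. An *instance* consists of $\mathcal A$, $g$, the embeddings, and the distribution of $x$.

By (1), $g(u,a)=\mathbb E[r_a\mid u]$. Suppose a nominator minimizes the supervised population loss $\sum_a w_a\,\mathbb E(r_a-f(u,a))^2$ over a class containing $g$. It then recovers $g$ on every item with $w_a>0$. The 'training-on-all' and 'training-on-own' objectives of [10] thus both give the score $g$ on the nominator's pool. This lets us study the allocation separately from the training objective.

An *$(N,R)$-allocation*, where $1\le R\le N$, consists of at most $N$ nonempty pools $\mathcal A_n\subseteq\mathcal A$ and offsets $b_n:\mathcal A_n\to\mathbb R$. Every item must lie in at least one and at most $R$ pools. Nominator $n$ returns the $\ell$ items of $\mathcal A_n$ with the largest values of

$$
g(u,a)+b_n(a),
$$

or its whole pool if that is smaller. Ties are broken by a fixed ordering of the items. The candidate set $\mathcal C$ is the union of the returned lists. The model of [10] has $\ell=1$.

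We call an allocation **hard** if all offsets are zero, and **soft** when they are unrestricted. Hard allocations are what distillation produces. Soft allocations are our model of a permanent gate that depends on the item: $b_n(a)$ is the logarithm of an unnormalized gating weight. The two budgets measure different costs. The ranker scores at most $N\ell$ items, and the nominators' indices hold at most $R$ copies of the catalog.

Two-stage regret splits into ranker regret and nominator regret [10, Equation (1)]. The second part remains even with a perfect ranker. In context $x$, its mean is

$$
\operatorname{gap}(x)=\max_{a\in\mathcal A}f^\star(x,a)-\max_{a\in\mathcal C}f^\star(x,a).
$$

For fixed $\Sigma$ and $\ell$, we study

$$
\mathrm V_{\rm soft}(N,R)=\sup_{\text{instances}}\ \inf_{(N,R)\text{-allocations}}\mathbb E[\operatorname{gap}(x)],
$$

and its counterpart $\mathrm V_{\rm hard}(N,R)$, in which the infimum is over hard allocations. The allocation may depend on the whole instance, so lower bounds on these quantities apply to every method of learning it.

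## 3 Comparing hard and soft allocations

The answer is expressed through two functions of the spectrum:

$$
\epsilon(M)=\max_{1\le k\le m}\Big(\frac{\sigma_1\cdots\sigma_k}{M}\Big)^{1/k},
\qquad
\eta(N)=\max_{1\le k\le m}\Big(\frac{\sigma_1\cdot\sigma_1\cdots\sigma_k}{N^2}\Big)^{1/(k+1)}. \tag{2}
$$

The first is the familiar expression for the entropy numbers of a diagonal operator [8]. The second equals $\epsilon(N^2)$ computed for the spectrum $(\sigma_1,\sigma_1,\sigma_2,\dots,\sigma_m)$.

**Theorem 1.** *For all $\Sigma$, all $1\le R\le N$, and all $\ell\ge1$,*

$$
\mathrm V_{\rm soft}(N,R)\asymp\epsilon(NR),\qquad
\mathrm V_{\rm hard}(N,R)\asymp\max\{\epsilon(NR),\,\eta(N)\},
$$

*where $\asymp$ denotes equality up to absolute constant factors.*

The theorem follows from Propositions 1 and 2 below, since every hard allocation is also a soft one. Table 1 evaluates it for three spectra.

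| Spectrum | Disjoint, $R=1$ | Hard, $R=N$ | Soft, $R=N$ |
|---|---|---|---|
| $\sigma_j=1$ | $N^{-1/m}$ | $N^{-2/(m+1)}$ | $N^{-2/m}$ |
| $\sigma_j=2^{1-j}$ | $2^{-\sqrt{2\log_2N}}$ | $2^{-2\sqrt{\log_2N}}$ | $2^{-2\sqrt{\log_2N}}$ |
| $\sigma_j=1/j$ | $1/\log(2N)$ | $1/\log(2N)$ | $1/\log(2N)$ |

*Table 1: Order of the minimax nominator regret. The last two rows assume $m\ge2\log_2(2N)$.*

For a flat spectrum, a permanent gate gains only a constant factor as long as $R\le N^{(m-1)/(m+1)}$. Beyond that point, only soft allocations benefit from more overlap. The difference is largest for $m=1$, where hard pools have regret of order $1/N$ at any overlap, while soft ones reach $1/N^2$.

The list length $\ell$ does not appear in the rates. In particular, a single nominator has worst-case regret of order $\sigma_1$, however long its list is.

In the proofs, $B$ is the unit ball of $\mathbb R^k$, $\#$ denotes cardinality, and $|\cdot|$ denotes volume normalized by $|B|=1$. The axis-aligned ellipsoid with semi-axes $\alpha_1,\dots,\alpha_k$ is $E_\alpha$, so $|E_\alpha|=\prod_j\alpha_j$.

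### 3.1 Upper bounds

A nominator may prefer some item $a$ to the best item $a^\star$. This is harmless if $a$ is almost as good as $a^\star$ in the hidden term. A pool of small diameter guarantees this for all $q$ at once. A thin spherical shell guarantees it only when $q$ points from $y_{a^\star}$ towards the center, but it holds many more items. Different shells through the same item can then serve different values of $q$.

**Proposition 1.** *There is a soft $(N,R)$-allocation with $\operatorname{gap}(x)\le C\epsilon(NR)$ for every $x$. There is also a hard one with $\operatorname{gap}(x)\le C\max\{\epsilon(NR),\eta(N)\}$ for every $x$. Here $C$ is an absolute constant. Both allocations depend only on $N$, $R$, $\Sigma$, and $\{y_a\}$, and the condition $\mathbb E[q\mid u]=0$ is not needed.*

**Proof.** It suffices to treat $\ell=1$. Let $\delta=\epsilon(NR)$ in the soft case, and $\delta=\max\{\epsilon(NR),\eta(N)\}$ in the hard case. Set

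$$
L=45^2,\qquad \kappa=L\delta,\qquad k=\#\{j:\sigma_j\ge\kappa\}.
$$

The coordinates $j>k$ contribute at most $\kappa$ in absolute value to $f^\star$. We drop them, which changes the gap by at most $2\kappa$. If $k=0$, a single pool suffices. Otherwise, write $s_j=\sigma_j/\kappa\ge1$ and $P=s_1\cdots s_k$. By (2),

$$
P\le L^{-k}NR,\qquad\text{and in the hard case also}\qquad s_1P\le L^{-k-1}N^2. \tag{3}
$$

Each construction below chooses numbers $1\le\beta_j\le\sqrt{s_j}$ and sets $\alpha_j=s_j/\beta_j$. Multiply coordinate $j$ of $y_a$ by $\alpha_j$, multiply that of $q$ by $\beta_j$, and measure rewards and offsets in units of $\kappa$. Then

$$
f^\star(x,a)=g(u,a)+\langle q,y_a\rangle,\qquad y_a\in E_\alpha,\quad q\in E_\beta,\quad B\subseteq E_\beta\subseteq E_\alpha .
$$

Let $Z$ be a maximal $1$-separated subset of $\mathbb R^k$, so every point is within distance $1$ of $Z$. All counts of points of $Z$ use Lemma 1 (Appendix A) with $U=B$.

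Fix a context. Let $a^\star$ be an optimal item, and write $y^\star=y_{a^\star}$ and $\Delta_a=y_a-y^\star$. If $z=y^\star+\tau q+e$ with $\|e\|\le1$, then

$$
\|y_a-z\|^2-\|y^\star-z\|^2
=\|\Delta_a-e\|^2-\|e\|^2-2\tau\langle q,\Delta_a\rangle
\ge-1-2\tau\langle q,\Delta_a\rangle. \tag{4}
$$

**(I) Disjoint cells.** Take all $\beta_j=1$, and assign each item to a nearest point of $Z$. These points lie in $2E_\alpha$, so there are at most $5^kP$ pools. The nominee $a$ from the pool of $a^\star$ satisfies $g(u,a)\ge g(u,a^\star)$ and $\|\Delta_a\|\le2$. The gap is therefore at most $2$.

**(II) Quadratic offsets.** Given $\rho\in[1,\sqrt P]$, take $\beta_j=s_j^\gamma$, with $\gamma\in[0,\frac12]$ chosen so that $\prod_j\beta_j=\rho$. For $z\in Z$, define

$$
\mathcal A_z=\{a:z-y_a\in2E_\beta\},\qquad b_z(a)=-\tfrac12\|y_a-z\|^2,
$$

and discard empty pools. The remaining centers lie in $3E_\alpha$, so there are at most $7^kP/\rho$ pools. Each item lies in at least one and at most $5^k\rho$ of them.

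Choose $z\in Z$ within distance $1$ of $y^\star+q$. Then $a^\star\in\mathcal A_z$. By (4) with $\tau=1$, the nominee $a$ from this pool satisfies

$$
g(u,a)-g(u,a^\star)\ge b_z(a^\star)-b_z(a)\ge-\tfrac12-\langle q,\Delta_a\rangle .
$$

The gap is at most $\frac12$.

**(III) Spherical shells.** Let $k\ge2$ and $\rho\in[1,\sqrt{P/s_1}]$. For $j\ge2$, take $\beta_j=s_j^\gamma$, with $\gamma\in[0,\frac12]$ chosen so that $\prod_{j\ge2}\beta_j=\rho$. Set $\beta_1=\beta_2$, so that $|E_\alpha|=P/(\beta_1\rho)$. Define

$$
D=\{1,2,4,\dots\}\cap[1,2\beta_1],\qquad
W=\{w\in3E_\beta:\operatorname{dist}(\|w\|,D)\le1\}.
$$

The elements of $D$ sum to at most $4\beta_1$. The pools are the nonempty sets among

$$
\mathcal A_{z,i}=\{a:z-y_a\in W,\ \ i\le\|z-y_a\|^2<i+1\},\qquad z\in Z,\quad i=0,1,2,\dots,
$$

and all offsets are zero.

The centers of nonempty pools lie in $4E_\alpha$. Each radius $d\in D$ allows at most $4d+1\le5d$ values of $i$. The number of pools is thus at most

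$$
9^k|E_\alpha|\cdot20\beta_1\le45^kP/\rho .
$$

An item lies in at most one pool with any given center. By Lemmas 1 and 2, it lies in at most $2^k|W+\frac12B|\le24^k\rho$ pools.

Suppose $q\ne0$. Let $d$ be the least element of $D$ with $d\ge\|q\|$, and put $\tau=d/\|q\|\ge1$. Either $d=1$ or $\tau<2$, so $\tau q\in2E_\beta$. Choose $z\in Z$ within distance $1$ of $y^\star+\tau q$. Then $z-y^\star\in W$, so $a^\star$ belongs to some $\mathcal A_{z,i}$. This step did not use optimality, so it also shows that every item has a pool.

For the nominee $a$ from $\mathcal A_{z,i}$, the left side of (4) is less than $1$. Hence $\langle q,\Delta_a\rangle\ge-1/\tau\ge-1$. Since also $g(u,a)\ge g(u,a^\star)$, the gap is at most $1$. If $q=0$, any pool containing $a^\star$ gives zero gap.

**(IV) Meeting the budgets.** Put $H=45^k$, so that (3) gives $H^2P\le NR$. If $R\le H$, construction (I) uses at most $HP\le N$ pools. It also suffices in the hard case with $k=1$, where (3) gives $P\le N/L$.

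In the remaining cases, use (II) with $\rho_{\max}=\sqrt P$ for a soft allocation, and (III) with $\rho_{\max}=\sqrt{P/s_1}$ for a hard one. Take $\rho=\min\{R/H,\rho_{\max}\}\ge1$. Each item lies in at most $H\rho\le R$ pools, and the number of pools is at most

$$
\max\{H^2P/R,\ HP/\rho_{\max}\}.
$$

The first term is at most $N$. The second is $H\sqrt P\le\sqrt{NR}\le N$ in the soft case, and $H\sqrt{s_1P}\le N$ in the hard case.

In the original units, and including the dropped coordinates, the gap is at most $4\kappa=4L\delta$. ∎

### 3.2 Lower bounds

Proposition 1 ignores both the score $g$ and the context distribution. We now show that knowing them does not improve the worst-case rate, even when the hidden features are independent of the visible ones.

**Proposition 2.** *There is an absolute constant $c>0$ such that, for all $\Sigma$, $1\le R\le N$, and $\ell\ge1$, each of the following holds on some instance.*

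1. *Every soft $(N,R)$-allocation has $\mathbb E[\operatorname{gap}]\ge c\,\epsilon(NR)$.*
2. *Every hard $(N,N)$-allocation has $\mathbb E[\operatorname{gap}]\ge c\,\eta(N)$.*
3. *Every rule that selects $N$ candidates as a function of $u$ has $\mathbb E[\operatorname{gap}]\ge c\,\epsilon(N^2)$.*

*In these instances, $q$ is independent of $u$, and there are $(2N\ell)^{O(1)}$ items. The score $g$ is bounded by $\sigma_1$ in absolute value, and is a dot product of user and item vectors of dimension $O(\log(2N\ell))$.*

Part 3 is a version of the classical bound. We include it because it shows that, for $\ell=1$ and $R=N$, fixed item offsets are as good as any first stage that sees only $u$.

The idea behind the first two parts is as follows. A nominator can return a given item only for a convex set of visible contexts, which we call its cell. An item with few pools needs large cells. The Blaschke–Santaló inequality limits how many large cells of one nominator can contain the same context. Hard pools face a second obstacle: only items near the boundary of a pool can be nominated in the contexts where they are needed.

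**Proof.** **(I) Scaling.** We may assume $m\le k_0:=\lceil\log_2(2N^2)\rceil$. Indeed, discarding later coordinates reduces each of the three target rates by a factor of at most two. This is because successive geometric means of a nonincreasing sequence are nonincreasing, and $N^{2/k_0}\le2$.

Let $\delta$ be the target rate, and let $k$ attain the corresponding maximum in (2). Then $\sigma_k\ge\delta$. This is immediate for $k=1$, and otherwise follows by comparison with the index $k-1$. We set all coordinates after the $k$th to zero. Put

$$
L=2^{40},\qquad\kappa=\delta/L,\qquad s_j=\sigma_j/\kappa\ge L,\qquad P=s_1\cdots s_k.
$$

In the three parts, respectively,

$$
P=L^kNR,\qquad s_1P=L^{k+1}N^2,\qquad P=L^kN^2. \tag{5}
$$

Multiply coordinate $j$ of both $q$ and $y_a$ by $\sqrt{s_j}$, and measure rewards and offsets in units of $\kappa$. The hidden term becomes $\langle q,y_a\rangle$. Both vectors must lie in the ellipsoid $E$ with semi-axes $\sqrt{s_j}$. We have $|E|=\sqrt P$, and its polar satisfies $|E^\circ|=1/\sqrt P$.

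**(II) The instance.** Let $Z'$ be a maximal $1$-separated subset of $\mathbb R^{k-1}$, a single point if $k=1$. Define

$$
\Gamma=\operatorname{diag}(s_1^{-1/2},\dots,s_k^{-1/2})\,(\mathbb Z\times Z'),\qquad G=\Gamma\cap E .
$$

We call the points of $G$ *locations*. Both parts of Lemma 1 apply to $\Gamma$ with $U=E^\circ$. In particular, $\#G\le3^kP$.

Draw $z$ and $\xi$ independently and uniformly from $\frac18E$. With an independent fair sign, and with $e_1$ the first basis vector, set

$$
q=\pm\big(\tfrac12\sqrt{s_1}\,e_1+\xi\big).
$$

Then $\mathbb Eq=0$, $q\in E$, and $z+q+B\subseteq E$.

Let $J=\lfloor16^{-k}\sqrt P\rfloor\ge32^{-k}\sqrt P$. By Lemma 1, the ball $z+q+B$ contains at least $4^{-k}\sqrt P\ge4J$ locations. If locations are colored independently and uniformly from $[J]=\{1,\dots,J\}$, a given color is missing from this ball with probability at most $e^{-4}<1/50$. We can therefore fix a coloring $\chi:G\to[J]$ for which an independent uniform color is missing from $z+q+B$ with probability at most $1/50$.

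The catalog contains $Q=50N\ell\,\#G$ copies of each location. Copy $i$ of $y$ is an item $a$ with embedding $y_a=y$ and *label* $\lambda(a)=(\chi(y),i)$. The user has an independent uniform label $\lambda\in[J]\times[Q]$, and an item *matches* if it has the same label.

Choose unit vectors $\zeta_\lambda$, one per label, with pairwise inner products in $[-\frac12,\frac12]$. Normalized random sign vectors of dimension $O(\log(JQ))$ have this property with positive probability, by Hoeffding's inequality. Define

$$
u=(z,1,\zeta_\lambda),\qquad
g(u,a)=\langle z,y_a\rangle-\tfrac12\|y_a\|^2+2\langle\zeta_\lambda,\zeta_{\lambda(a)}\rangle .
$$

This score is a dot product, and is bounded in absolute value by $\frac58s_1+2\le s_1$. The claims about dimension and catalog size follow from $k\le k_0$ and $P\le L^kN^2$.

Up to a term that does not depend on $a$, the mean reward is

$$
-\tfrac12\|y_a-z-q\|^2+2\langle\zeta_\lambda,\zeta_{\lambda(a)}\rangle. \tag{6}
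$$

Call an item *good* if it matches and $\|y_a-z-q\|\le2$. For every other item, (6) is at most $1$. Except with probability $1/50$, a matching item lies within distance $1$ of $z+q$, and for it (6) is at least $3/2$. Outside this exceptional event, the gap is at least $1/2$ whenever no candidate is good.

**(III) Cells.** Fix an allocation. For each nominator $n$ and location $y$, order the copies of $y$ in $\mathcal A_n$ by decreasing offset. Call the first $\ell$ of them, or all if there are fewer, *leading* for $n$. At most $N\ell\,\#G$ items are leading for some nominator. The probability that any of them matches is at most $1/50$.

Let $p$ be the probability, given that the sign in $q$ is positive, that some nominator returns a good item which is not leading for it. If $p\le\frac12$, the gap is at least $\frac12$ with probability at least $\frac14-\frac2{50}>\frac15$. In the original units, this gives $\mathbb E[\operatorname{gap}]\ge\kappa/10$. It remains to prove $p\le\frac12$.

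Let $G_n$ be the set of locations with at least $\ell$ copies in $\mathcal A_n$. For $y\in G_n$, let $\bar b_n(y)$ be the offset of the $\ell$th copy, and define

$$
\phi_{n,y}(z)=\bar b_n(y)-\tfrac12\|y\|^2+\langle z,y\rangle,
$$

$$
X_{n,y}=\big\{z\in\tfrac18E:\ \phi_{n,y}(z)\ge\phi_{n,y'}(z)-3\ \text{ for all }y'\in G_n\big\}. \tag{7}
$$

Each cell $X_{n,y}$ is compact and convex, and does not depend on the user's label.

Suppose nominator $n$ returns a non-leading copy $a$ of $y$. Then $y\in G_n$. For every $y'\in G_n$, at least one of the $\ell$ leading copies $a'$ of $y'$ is not returned by $n$. Therefore

$$
\phi_{n,y}(z)+2\ \ge\ g(u,a)+b_n(a)\ \ge\ g(u,a')+b_n(a')\ \ge\ \phi_{n,y'}(z)-1,
$$

and so $z\in X_{n,y}$. If $a$ is also good and the sign is positive, then $\langle y-z,e_1\rangle\ge\frac38\sqrt{s_1}-2\ge\frac14\sqrt{s_1}$. In that case $y$ belongs to

$$
G_n'=\big\{y\in G_n:\ \langle y-z',e_1\rangle\ge\tfrac14\sqrt{s_1}\ \text{ for some }z'\in X_{n,y}\big\}. \tag{8}
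$$

Let $\pi_{n,y}\le1$ be the fraction of the copies of $y$ that lie in $\mathcal A_n$. The overlap constraint gives $\sum_n\pi_{n,y}\le R$. For fixed $n$ and $y$:

- The event $z\in X_{n,y}$ has probability $8^k|X_{n,y}|/\sqrt P$.
- Independently, some copy of $y$ in $\mathcal A_n$ matches with probability $\pi_{n,y}/J\le32^k\pi_{n,y}/\sqrt P$.
- Given $u$ and the sign, the event $\|y-z-q\|\le2$ has probability at most $|2B|/|\frac18E|=16^k/\sqrt P$.

A union bound yields

$$
p\le\frac{2^{12k}}{P^{3/2}}\sum_n\sum_{y\in G_n'}\pi_{n,y}|X_{n,y}|. \tag{9}
$$

By Lemma 3, for every $v>0$, the cells of one nominator that have volume at least $v$ have total volume at most $36^kP/v$.

**(IV) Soft allocations.** Cells of volume less than $v$ contribute at most $vR\,\#G\le3^kPRv$ to the double sum in (9). Taking $v=\sqrt{N/R}$ and using (5),

$$
p\le\frac{2^{12k}}{\sqrt P}\Big(\frac{36^kN}{v}+3^kRv\Big)
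\le2\cdot2^{18k}\sqrt{\frac{NR}{P}}=2^{1-2k}\le\frac12 .
$$

**(V) Hard allocations.** Lemma 4 gives $\#G_n'\le200^kP/s_1$. Cells of volume less than $v$ therefore contribute at most $200^kPv/s_1$ per nominator. Taking $v=\sqrt{s_1}$ and using (5),

$$
p\le\frac{2^{12k}N}{\sqrt P}\Big(\frac{36^k}{v}+\frac{200^kv}{s_1}\Big)
\le\frac{2\cdot2^{20k}N}{\sqrt{s_1P}}=2^{-19}.
$$

**(VI) Arbitrary selection.** Given $u$ and the sign, each candidate is good with probability at most $16^k/\sqrt P$. By (5), the probability that any of the $N$ candidates is good is at most $16^kL^{-k/2}\le\frac12$. The conclusion follows as in (III). ∎

Since Proposition 1 applies to the instance of Part 2, the separation holds on a single problem. With a flat spectrum, some soft allocation has regret $O(N^{-2/m})$ there, while every collection of $N$ ordinary pools has regret $\Omega(N^{-2/(m+1)})$. No choice of distillation procedure avoids this loss.

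## 4 Learning allocations from the ranker

The constructions above use the hidden embeddings $y_a$. One might hope to do without them, and to learn the pools from the data on which the nominators are trained.

Call a possibly randomized allocation rule *marginal* if it depends on the instance only through the separate distributions of $(u,r_a)$, $a\in\mathcal A$. Random allocation is marginal. So is maximization of the population MoE likelihood of [10] when the gate and the experts receive only $u$ and the item index, because that likelihood is an average of per-item terms.

**Proposition 3.** *For every marginal rule with at most $N$ pools and every catalog size $A\ge2$, there is an instance on which the rule has*

$$
\mathbb E[\operatorname{gap}]\ge\sigma_1\Big(1-\frac{N\ell}{A}\Big),
$$

*although two disjoint pools achieve zero gap.*

**Proof.** Let $u$ be constant, $g=0$, and $q=\pm e_1$ with equal probabilities. Take noiseless rewards. One item $a_0$ has embedding $e_1$, and all others have embedding $-e_1$. The pools $\{a_0\}$ and $\mathcal A\setminus\{a_0\}$ achieve zero gap.

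Every $r_a$ is uniform on $\{\pm\sigma_1\}$, whichever item is $a_0$. The distribution of the rule's candidate set therefore does not depend on $a_0$. Some choice of $a_0$ is a candidate with probability at most $N\ell/A$. When it is not a candidate and $q=e_1$, the gap is $2\sigma_1$. ∎

Proposition 3 does not apply to gates that receive the ranker's features. It identifies the information they need: which items' residuals move together. A ranker with a bilinear hidden term holds this information, and an approximate fit is enough.

**Proposition 4.** *Let $\hat f(x,a)=\hat g(u,a)+q^\top\Sigma\hat y_a$, with $\|q\|,\|\hat y_a\|\le1$, be uniformly within $\omega$ of $f^\star$. Build the soft allocation of Proposition 1 from $\{\hat y_a\}$, and let the nominators use the score $\hat g$. If the expected ranker regret over $T$ rounds is at most $\mathrm B_T$, the expected two-stage regret is at most*

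$$
\mathrm B_T+T\big(C\epsilon(NR)+2\omega\big).
$$

*For the hard allocation, the same holds with $\max\{\epsilon(NR),\eta(N)\}$ in place of $\epsilon(NR)$.*

**Proof.** Proposition 1 bounds the gap for $\hat f$ in every context. Replacing $\hat f$ by $f^\star$ changes each of the two maxima in the gap by at most $\omega$. Sum over rounds and add the ranker regret. ∎

A ranker whose single-stage guarantee holds against adaptively chosen contexts supplies such a bound $\mathrm B_T$ [10, Proposition 1]. Since the allocation does not depend on $\hat g$, the nominators can be retrained without rebuilding the pools.

## 5 Other related work

**Two-stage recommenders.** Previous work studies off-policy training of the first stage [12], coordinated exploration [9], and policy gradients for mixtures of retrieval models [11]. Ding and Zhai [6] retrieve candidates with several dot-product components and bound the resulting error for a learned similarity. Our question concerns the limits of the pool structure once the score has been learned.

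**Regret-minimizing sets and convex approximation.** Construction (I) of Proposition 1 follows the grid idea of [13]. Construction (II) at full overlap is a variant of the nearest-point construction of Dudley [7] and Bronshtein and Ivanov [4], which also underlies geometric coresets [1] and optimal regret-minimizing sets [2, 19]. We claim no novelty for the upper bound $N^{-1/m}$ or for the unrestricted rate $N^{-2/m}$. The new results are the dependence on $R$, the rate for hard pools, the matching lower bounds, and their form for general spectra.

The exponent $2/(m+1)$ also appears in the mean width of random polytopes [15]. Volume products have been used in polytope approximation by Arya et al. [3]. The averaging argument in Lemma 3 goes back to Stein [16].

**Redundant search indices.** Nearest-neighbor indices such as SPANN [5] and SOAR [17] assign items to several partitions. There the whole query is known, and redundancy compensates for searching only a few partitions. In our setting every pool is searched, and redundancy compensates for the hidden part of the query.

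## 6 Discussion

We determined, up to absolute constants, the worst-case regret of the best pool allocation when the nominators miss a bilinear term of the reward. The **first conclusion** is that overlap can replace candidates. With a permanent gate, placing each item in $R$ pools is as effective as multiplying the number of disjoint pools by $R$. The **second conclusion** is that ordinary pools obey the same law only down to the level $\eta(N)$. Distilling a gate thus costs a constant factor at low overlap, and can cost a power of $N$ at high overlap.

These are worst-case results, and we report no experiments. The constants are large and have not been optimized, so the separations should be read asymptotically. We assumed that nominators share their visible features and their score, and that gates act through additive item offsets. Gates that also depend on $u$ are covered only by Part 3 of Proposition 2. Three questions remain open: (i) the rates when the dimension of $g$ is fixed rather than logarithmic in $N$; (ii) the joint allocation of items and features to heterogeneous nominators; and (iii) the number of bandit rounds needed to learn a near-optimal allocation.

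## A Auxiliary lemmas

The polar of a set $K$ is $K^\circ=\{y:\langle y,w\rangle\le1\text{ for all }w\in K\}$. We use the **Blaschke–Santaló inequality** [14]: with volume normalized by $|B|=1$, every origin-symmetric convex body $K\subset\mathbb R^k$ satisfies $|K|\,|K^\circ|\le1$.

**Lemma 1.** *Let $U$ be an ellipsoid centered at the origin, and let $\Gamma\subset\mathbb R^k$.*

*(a) Suppose the sets $y+\frac12U$, $y\in\Gamma$, have disjoint interiors. Then $\#(\Gamma\cap S)\le2^k|S+\frac12U|/|U|$ for every compact $S$. In particular, for every convex body $K\supseteq U$, every $w$, and every $\theta>0$,*

$$
\#\big(\Gamma\cap(w+\theta K)\big)\le(2\theta+1)^k|K|/|U| .
$$

*(b) If $\Gamma+2U=\mathbb R^k$ and $4U\subseteq B$, every unit ball contains at least $4^{-k}/|U|$ points of $\Gamma$.*

**Proof.** For (a), the translates of $\frac12U$ centered in $\Gamma\cap S$ lie in $S+\frac12U$, and $\theta K+\frac12U\subseteq(\theta+\frac12)K$. For (b), the ball $w+\frac12B$ is covered by translates of $2U$ centered in $\Gamma\cap(w+B)$. Comparing volumes gives both claims. ∎

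**Lemma 2.** *In construction (III) of Proposition 1, $|W+\frac12B|\le12^k\rho$.*

**Proof.** The set $W+\frac12B$ is covered by the shells

$$
S_d=\{w\in4E_\beta:\ d-\tfrac32\le\|w\|\le d+\tfrac32\},\qquad d\in D.
$$

Let $F(h)=|4E_\beta\cap hB|$. By convexity, $F(\theta h)\ge\theta^kF(h)$ for $\theta\in[0,1]$. With $h=d+\frac32$, this gives

$$
|S_d|\le\big(1-(1-3/h)_+^k\big)F(h)\le\frac{3k}{h}F(h).
$$

The set $4E_\beta\cap hB$ lies in the ellipsoid with semi-axes $\sqrt2\,(h,h,4\beta_3,\dots,4\beta_k)$. Since $\prod_{j\ge3}\beta_j=\rho/\beta_1$ and $4\sqrt2<6$, we obtain $F(h)\le6^kh^2\rho/(16\beta_1)$. Finally, $\sum_{d\in D}(d+\frac32)\le10\beta_1$. Hence

$$
\sum_{d\in D}|S_d|\le\tfrac{30}{16}\,k\,6^k\rho\le2k\,6^k\rho\le12^k\rho. \qquad∎
$$

**Lemma 3.** *For every nominator $n$ and every $v>0$, the cells in (7) satisfy*

$$
\sum_{y\in G_n:\ |X_{n,y}|\ge v}|X_{n,y}|\le36^kP/v .
$$

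**Proof.** We omit the index $n$. Consider a cell $X_y$ of volume at least $v$. By Fubini's theorem, with the normalized measure,

$$
\int\big|X_y\cap(2c-X_y)\big|\,dc=2^{-k}|X_y|^2 .
$$

By convexity, the integrand vanishes for $c\notin X_y$. There is thus a point $c_y$ for which the origin-symmetric convex body

$$
K_y=(X_y-c_y)\cap(c_y-X_y)
$$

has volume at least $2^{-k}|X_y|$. Call $c_y+\frac12K_y$ the *core* of the cell. It lies in $X_y$, and has volume at least $4^{-k}|X_y|$.

Suppose $z$ lies in the core of $X_y$ and in some cell $X_{y'}$. For every $w\in\frac12K_y$, we have $z+w\in X_y$. Therefore

$$
\phi_y(z+w)\ge\phi_{y'}(z+w)-3,\qquad \phi_{y'}(z)\ge\phi_y(z)-3.
$$

Adding these gives $\langle y'-y,w\rangle\le6$, so $y'\in y+12K_y^\circ$.

Since $2K_y\subseteq X_y-X_y\subseteq\frac14E$, we have $12K_y^\circ\supseteq E^\circ$. By Lemma 1(a) and the Blaschke–Santaló inequality, the number of possible $y'$ is at most

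$$
3^k\sqrt P\,|12K_y^\circ|\le\frac{36^k\sqrt P}{|K_y|}\le\frac{72^k\sqrt P}{v}.
$$

No point lies in more than this number of cores. All cores lie in $\frac18E$, which has volume $8^{-k}\sqrt P$. Their volumes thus sum to at most $9^kP/v$, and multiplying by $4^k$ proves the claim. ∎

**Lemma 4.** *For a hard allocation, the sets in (8) satisfy $\#G_n'\le200^kP/s_1$.*

**Proof.** With zero offsets, $z\in X_{n,y}$ implies $\|y-z\|^2\le\|y'-z\|^2+6$ for all $y'\in G_n$. Put $h=\frac14\sqrt{s_1}$. Take $y\in G_n'$, together with $z\in X_{n,y}$ such that $\langle y-z,e_1\rangle\ge h$. If $y'=y-\theta e_1\in G_n$ for some $0<\theta\le h$, then

$$
6\ge\|y-z\|^2-\|y'-z\|^2=2\theta\langle y-z,e_1\rangle-\theta^2\ge\theta h .
$$

Hence $\theta\le24/\sqrt{s_1}$.

Along a line parallel to $e_1$, consecutive points of $\Gamma$ are $1/\sqrt{s_1}$ apart. Apply the last bound to the point of $G_n'$ with the largest first coordinate in a segment of length $h$ on such a line. It shows that the segment contains at most $25$ points of $G_n'$. Every chord of $E$ has length at most $8h$, so each line contains at most $200$.

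The lines parallel to $e_1$ that meet $G$ correspond to points of $Z'$ in the ellipsoid with semi-axes $s_2,\dots,s_k$. By Lemma 1(a), there are at most $3^{k-1}P/s_1$ of them; for $k=1$, there is just one. Thus $\#G_n'\le200\cdot3^{k-1}P/s_1\le200^kP/s_1$. ∎
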